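\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{Im}

\title{Sample Principal Components Decorrelate Out of Sample:\\ Splitting Generalization Error over Training Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigendirections of a kernel matrix are orthogonal on the training set. Methods that modify these directions one at a time need them to stay orthogonal on new data. We determine when they do, for Gaussian features with an arbitrary covariance. With $N$ training points, the population correlation matrix of the leading $k$ directions tends to the identity in operator norm, uniformly over all dimensions and covariances, if and only if $k/N\to0$. Its condition number is uniformly bounded if and only if $k/N$ stays away from $1$. No eigengap or effective rank condition is needed, and the directions need not be close to population eigenvectors. For $k=o(N)$ the population variances can be read from the eigenvalues of the kernel matrix. The generalization error of every function in the span of these directions is then given, up to a uniformly small error, by a sum over directions that uses only the training set. This establishes a range of validity for the criterion of modified natural gradient descent, and we show that the criterion can fail beyond it.
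\end{abstract}

\section{Introduction}
A wide neural network is trained along the eigendirections of its neural tangent kernel (NTK) on the training set \cite{ntk}. Yu, Lu and Chen \cite{ylc} proposed to reduce generalization error by switching some of these directions off. They express the error of their modified natural gradient descent (Modified NGD) as a quadratic form, discard its off-diagonal entries, and obtain a separate test for each direction. The test is evaluated on a validation set.

The method depends on the discarded entries being negligible. In \cite{ylc} this is justified by the law of large numbers. That argument does not apply when the dimension or the number of directions grows with the sample size $N$. The sample covariance may then be far from the population covariance, and sample eigenvectors may be unrelated to population ones. In statistical terms, the question is whether principal component analysis (PCA) still decorrelates \emph{new} data in this situation.

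We answer this question for Gaussian features, with no condition on their covariance. Let $\Omega$ be the population correlation matrix of the leading $k$ directions.
\begin{itemize}
\item If $k=o(N)$, then $\|\Omega-I\|\to0$. The population variances, and the covariances with the label, are also determined by the training set (Theorem~\ref{thm:main}).
\item If $k\le(1-\xi)N$, the condition number of $\Omega$ is bounded in terms of $\xi$ alone (Theorem~\ref{thm:cond}).
\item Neither range can be enlarged (Theorem~\ref{thm:sharp}).
\end{itemize}
It follows that generalization error splits over the leading directions, simultaneously for all modifications, including those chosen after seeing the labels (Corollaries~\ref{cor:risk} and~\ref{cor:mask}).

The proof of Theorem~\ref{thm:main} never compares sample and population eigenvectors. We add $M$ fresh points, with $k\ll M\ll N$, and view the training kernel matrix as a uniformly random compression of the larger one. Its leading eigenvectors turn out to lie near an eigenspace of the larger matrix whose dimension is much less than $M$. The fresh points measure such a space accurately. What keeps the dimension small is a bound, valid for every covariance, on how closely the leading eigenvalues can crowd together.

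\section{Related Work}
Replacing kernel features by Gaussian ones is a standard model of generalization \cite{bordelon,kare}. For ridge regression, the risk can be estimated from training data \cite{kare} and has dimension-free approximations \cite{cheng}. Green and Romanov \cite{green} compute the limiting risk of principal component regression when the dimension is proportional to $N$. Wu et al.\ \cite{wu} and Kim et al.\ \cite{kim} compare monotone spectral filters on every instance, up to constant factors. These results treat particular families of estimators. Ours hold over the whole span of the leading directions, which is a hypothesis class that depends on the data.

Bounds for PCA based on concentration or perturbation require a small effective rank \cite{kl} or relative eigengaps \cite{jw}. Refined expansions for a separated leading subspace appear in \cite{reduction}. For finitely many separated spikes, Lee, Zou and Wright \cite{lzw} showed that predicted principal component scores shrink, and Dey and Lee \cite{dey} treated generalized spiked models. The factor $\gamma_i$ below is a version of their shrinkage factor. The formula is thus known for spikes. What is new is its validity for $o(N)$ components jointly, without any separation.

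Ledoit and P\'ech\'e \cite{lp} found the locally averaged population variances of sample eigenvectors in the proportional limit. Individual overlaps are studied in \cite{ding,lin} under assumptions on the dimension and on the regularity of the spectrum; see \cite{eth} for Wigner matrices. Where they apply, such results are more precise for single entries than ours. However, entrywise bounds of order $N^{-1/2}$ control the operator norm only for $k\ll\sqrt N$. We know of no earlier result that reaches $k=o(N)$ uniformly over covariances.

Our use of fresh points descends from the ghost sample of Vapnik and Chervonenkis \cite{vc}. The spacing bound is in the spirit of Biane's regularity theory for free convolutions \cite{biane}, and its transfer to finite samples uses a device of Haagerup and Thorbj{\o}rnsen \cite{ht}.

\section{Preliminaries}
\subsection{Problem Setup}
Let $(x_1,y_1),\dots,(x_N,y_N)$ be independent copies of $(x,y)$. Consider the linearized network $f_{\theta_0}(x)+J(x)(\theta-\theta_0)$, whose tangent feature $J(x)$ is a row vector in $\R^P$. Write $r=y-f_{\theta_0}(x)$ for the initial residual and $\br\in\R^N$ for its values on the training set. The generalization error is $\Risk(f)=\E(f(x)-y)^2$, and $\Risk_0=\E r^2$.

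Let $\mathbf J$ have rows $J(x_i)$. The kernel matrix $K=\mathbf J\mathbf J^\top$ has eigenvalues $\mu_1\ge\dots\ge\mu_N$ and orthonormal eigenvectors $u_i$. For $\mu_i>0$, the $i$th \emph{training direction} is the function
\[
\psi_i(x)=J(x)\mathbf J^\top u_i/\mu_i ,
\]
which takes the values $u_i$ on the training set. With the training set held fixed, put
\[
G_{ij}=\E[\psi_i(x)\psi_j(x)],\qquad \Omega_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}},\qquad i,j\le k .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^2}$ for the population norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Modified Natural Gradient Descent}
For $a\in\R^k$ let $f_a=f_{\theta_0}+\sum_{i\le k}a_i\psi_i$. If Modified NGD keeps the directions in $\mathcal S\subseteq\{1,\dots,k\}$ and cuts all others, it converges to $f_{\mathcal S}=f_a$ with $a_i=(u_i^\top\br)\mathbf 1\{i\in\mathcal S\}$ \cite[Corollary 1]{ylc}. After its empirical terms cancel, the criterion of \cite[Corollary 2]{ylc} cuts direction $i$ exactly when
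\begin{equation}\label{eq:criterion}
(u_i^\top\br)^2\,G_{ii}>2(u_i^\top\br)\,\E[r\psi_i].
\end{equation}

\subsection{Facts on Random Matrices}
Let $Z$ have independent standard Gaussian rows $g_l\in\R^d$, let $q$ be a fixed real vector, and let $t\ge0$. Each of the following holds with probability at least $1-2e^{-t}$:
\begin{gather}
\Big\|\sum_l q_l(g_lg_l^\top-I)\Big\|\le C\big(\sqrt{d+t}\,|q|+(d+t)|q|_\infty\big),\label{eq:bern}\\
\sup_{|v|=1}\Big|\,|\diag(q)Zv|-|q|\,\Big|\le|q|_\infty\big(\sqrt d+1+\sqrt{2t}\big).\label{eq:gordon}
\end{gather}
The first is Bernstein's inequality with a net \cite{vershynin}. The second is Gordon's inequality \cite{gordon} with Gaussian concentration.

We also use the centered Marchenko--Pastur law $\omega$ of numbers $s_1,\dots,s_p>0$ and a sample size $n$ \cite{sb,sc}. For $\im z>0$, the equation
\begin{equation}\label{eq:mp}
z=H(\kappa),\qquad H(\kappa)=\kappa+\frac1n\sum_j\frac{s_j^2}{\kappa-s_j},
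\end{equation}
has a unique solution $\kappa(z)$ with $\im\kappa>0$, and $1/\kappa(z)=\int(z-x)^{-1}d\omega(x)$. The probability measure $\omega$ is supported on $[x_0,\infty)$, where $x_0=-\sum_js_j/n$. It has mass $(1-p/n)_+$ at $x_0$ and a continuous density elsewhere. At a point $x$ of positive density, $\kappa(z)$ has a limit in the open upper half-plane, and this limit solves $x=H(\kappa)$.

\section{Main Results}
\subsection{Orthogonality of the Leading Directions}
\begin{assum}\label{as:gauss}
The vector $(J(x),r)$ is centered Gaussian. The covariance $\Sigma$ of $J(x)$ has rank at least $k\ge1$.
\end{assum}
This is our only assumption, and it is in force from now on. Statements about $G$ and $\Omega$ do not involve $r$, so they hold for arbitrary labels. If $s_1\ge s_2\ge\cdots$ are the eigenvalues of $\Sigma$, padded with zeros, then $K=\sum_js_jg_jg_j^\top$ with independent standard Gaussian vectors $g_j$.

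\begin{thm}\label{thm:main}
Let $m=\max\{12k,\lceil N^{0.95}\rceil\}$ and suppose that $m\le cN$. Define
\[
\gamma_i=\Big(\frac1{N-m}\sum_{l>m}\frac{\mu_i}{\mu_i-\mu_l}\Big)^{-1}\in(0,1]\quad(i\le k),\qquad
\varepsilon=C\Big(\frac mN\Big)^{1/12}\le\frac1{10}.
\]
With probability at least $1-Ce^{-cm^2/N}$, for all $t\in\R$ and $a\in\R^k$,
\begin{equation}\label{eq:main}
\bigg|\,\sqrt N\,\Big\|tr+\sum_{i\le k}\frac{a_i}{\gamma_i}\psi_i\Big\|_{L^2}-\Big|t\br+\sum_{i\le k}a_iu_i\Big|\,\bigg|\le\varepsilon\big(|t|\,|\br|+|a|\big).
\end{equation}
In particular, $\|\Omega-I\|\le5\varepsilon$.
\end{thm}

The proof needs two lemmas. In the first, the essential point is that the exponent is less than $1$.

\begin{lem}[Spacing]\label{lem:gap}
Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of the kernel matrix of $n$ samples. Suppose that $n^{0.95}/2\le m\le cn$ and $k\le m/12$. With probability at least $1-Ce^{-cm^2/n}$, we have $\nu_k>\nu_{m+1}$ and
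\[
\frac{\nu_k-\nu_n}{\nu_k-\nu_{m+1}}\le C\Big(\frac nm\Big)^{2/3}.
\]
\end{lem}

\begin{proof}
The hypotheses allow us to assume that $n$ is large. Let $h=\lfloor m/2\rfloor$ and $\beta=h/n$. If $s_h=0$, then $\nu_k>0=\nu_{m+1}=\nu_n$ almost surely, and we are done.

\emph{Reduction to one scale.} Replace each $s_j$ by $\min(s_j,s_h)$. This subtracts a positive semidefinite matrix of rank at most $h$ from the kernel matrix. Rescale so that the new values satisfy $\max\{s_h^2,\,n^{-1}\sum_js_j^2\}=1$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of
\begin{equation}\label{eq:A}
A=\frac1n\sum_js_j(g_jg_j^\top-I_n).
\end{equation}
By \eqref{eq:bern}, $\|A\|\le C$ with probability at least $1-2e^{-n}$. Weyl's inequalities then give
\[
\nu_{m+1}-\nu_n\le n(\lambda_{h+1}-\lambda_n)\le Cn,\qquad \nu_k-\nu_{m+1}\ge n(\lambda_k-\lambda_{h+1}).
\]
It suffices to prove that $\lambda_k-\lambda_{h+1}\ge c\beta^{2/3}$.

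\emph{The limiting density is small near the top.} Let $\omega$ be the law \eqref{eq:mp} of the new nonzero $s_j$, and let $T(x)=\omega((x,\infty))$. In the upper half-plane,
\begin{equation}\label{eq:pot}
\int\log(z-x)\,d\omega(x)=\log\kappa+\frac1n\sum_j\Big[\frac{s_j}{\kappa-s_j}+\log(\kappa-s_j)-\log\kappa\Big].
\end{equation}
Indeed, the $\kappa$-derivative of the right side is $H'(\kappa)/\kappa$. So both sides have $z$-derivative $1/\kappa$, and their difference vanishes as $z\to i\infty$.

Let $z$ tend to a point $x$ of positive density. Put $\vartheta=\arg\kappa$ and $\phi_j=\arg(\kappa-s_j)-\vartheta$. These are the angles at $0$ and at $\kappa$ of the triangle with vertices $0,s_j,\kappa$. Hence $s_j/|\kappa-s_j|=\sin\phi_j/\sin\vartheta$, and
\[
\im\frac{s_j}{\kappa-s_j}=-\frac{\sin\phi_j\sin(\vartheta+\phi_j)}{\sin\vartheta}=-\sin\phi_j\cos\phi_j-\sin^2\phi_j\cot\vartheta .
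\]
The equation $\im H(\kappa)=0$ reads
\begin{equation}\label{eq:boundary}
\frac1n\sum_j\frac{s_j^2}{|\kappa-s_j|^2}=1,\qquad\text{that is,}\qquad\frac1n\sum_j\sin^2\phi_j=\sin^2\vartheta .
\end{equation}
With $\Theta(\phi)=\phi-\sin\phi\cos\phi$, the imaginary part of \eqref{eq:pot} therefore becomes
\begin{equation}\label{eq:angles}
\pi T(x)=\Theta(\vartheta)+\frac1n\sum_j\Theta(\phi_j).
\end{equation}
On $[0,\pi]$ the function $\Theta$ is increasing and satisfies $\Theta(\phi)\ge c\phi^3$.

Suppose that $T(x)<\beta/2$. Then \eqref{eq:angles} gives $\vartheta\le C\beta^{1/3}$. Since $\phi_1=\dots=\phi_h$, it also gives $\phi_h<\pi/2$, which means $|\kappa|>s_h\cos\vartheta\ge s_h/2$. Thus $|\kappa-s_j|\le3|\kappa|$ for all $j$, and \eqref{eq:boundary} yields $n^{-1}\sum_js_j^2\le9|\kappa|^2$. By our normalization, $|\kappa|\ge1/3$. The density at $x$ is consequently
\[
\frac{\sin\vartheta}{\pi|\kappa|}\le C\beta^{1/3}.
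\]
The continuous part of $\omega$ has mass at least $\beta$, so there are $x_1>x_2>x_0$ with $T(x_1)=\beta/4$ and $T(x_2)=\beta/3$. The density bound gives $x_1-x_2\ge8d$, where $d=c\beta^{2/3}$.

\emph{Finite samples.} Apply Lemma~\ref{lem:count} of the Supplementary Material with $\eta=c'\beta d$ and $c'$ small. Its error is at most $\beta/50$, because
\[
n^{-1/2}\eta^{-5}\le C\beta\cdot n^{-1/2}\beta^{-28/3}\le C\beta n^{-1/30}.
\]
Replacing one sample changes $A$ by a matrix of rank at most two. By the bounded differences inequality, the number of eigenvalues above a fixed point is within $h/50$ of its mean with probability at least $1-2e^{-ch^2/n}$. Hence at least $h/5\ge k$ eigenvalues exceed $x_1-2d$, and fewer than $h$ exceed $x_2+2d$. This gives $\lambda_k-\lambda_{h+1}\ge4d$.
\end{proof}

\begin{lem}[Random compression]\label{lem:comp}
Fix $\Lambda=\diag(\nu_1,\dots,\nu_n)$ with $\nu_1\ge\dots\ge\nu_n$, a vector $\zeta\in\R^n$, and $k\le m$ with $\nu_k>\nu_{m+1}$. Let $n=N+M$, let $Q$ be a Haar orthogonal matrix, and write
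\[
Q\Lambda Q^\top=\begin{pmatrix}K&K'^\top\\K'&*\end{pmatrix},\qquad Q\zeta=\begin{pmatrix}\br\\\br'\end{pmatrix},
\]
where $K$ is $N\times N$ with ordered eigenpairs $(\mu_i,u_i)$. Put
\[
\hat\Phi_i=\frac1{N-m}\sum_{l>m}\frac1{\mu_i-\mu_l},\qquad
\varrho=\frac{\nu_k-\nu_n}{\nu_k-\nu_{m+1}},\qquad
\delta=\sqrt{\frac mM}+\sqrt{\frac{M\varrho}n}.
\]
If $\delta\le c$, then with probability at least $1-Ce^{-m}$, for all $t\in\R$ and $a\in\R^k$,
\[
\bigg|\sqrt{\frac NM}\,\Big|t\br'+\sum_{i\le k}a_i\hat\Phi_iK'u_i\Big|-\Big|t\br+\sum_{i\le k}a_iu_i\Big|\bigg|\le C\delta\big(|t|\,|\br|+|a|\big).
\]
\end{lem}

\begin{proof}
Since $\varrho\ge1$, both $m/M$ and $M/n$ are at most $\delta^2$. Realize the last $M$ columns of $Q^\top$ as $O=Z(Z^\top Z)^{-1/2}$, where $Z$ is an $n\times M$ standard Gaussian matrix with rows $g_l$. Put $v_i=Q^\top\binom{u_i}{0}$ and $w_i=K'u_i$. The $\mu_i$ are the eigenvalues of $\Lambda$ compressed to $\ker Z^\top$, and
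\begin{equation}\label{eq:eig}
Z^\top v_i=0,\qquad(\Lambda-\mu_i)v_i=Ow_i,\qquad\br'=O^\top\zeta .
\end{equation}
The subscripts $+$ and $-$ will denote the first $m$ and the last $n-m$ coordinates. We regard $\R^m$ as a subspace of $\R^n$. By \eqref{eq:gordon}, with probability at least $1-4e^{-m}$,
\begin{equation}\label{eq:iso}
\|(Z^\top Z/n)^{1/2}-I\|\le C\delta,\qquad |Z^\top v|=(1+O(\delta))\sqrt M\,|v|\quad\text{for all }v\in\R^m+\R\zeta .
\end{equation}

\emph{Step 1: concentration at all eigenvalues at once.} Let $\mu_*=(\nu_k+\nu_{m+1})/2$. For $\mu\ge\mu_*$ and $l>m$ define
\[
\Phi(\mu)=\sum_{j>m}\frac1{\mu-\nu_j},\qquad p_l(\mu)=\frac1{(\mu-\nu_l)\Phi(\mu)},\qquad\varrho(\mu)=\frac{\mu-\nu_n}{\mu-\nu_{m+1}}.
\]
The vector $p(\mu)$ is a probability vector, and $|p|^2\le|p|_\infty\le2\varrho(\mu)/n$. The function $\varrho(\mu)$ is nonincreasing, starts below $2\varrho$, and tends to $1$. Differentiation gives
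\[
|p_l'|=p_l\,\Big|\sum_{j>m}\frac{p_j}{\mu-\nu_j}-\frac1{\mu-\nu_l}\Big|
\le p_l\Big(\frac1{\mu-\nu_{m+1}}-\frac1{\mu-\nu_n}\Big)=-p_l\,\frac{d}{d\mu}\log\varrho(\mu).
\]
In the norm $|q|_*=\sqrt M|q|+M|q|_\infty$, it follows that
\begin{equation}\label{eq:length}
|p(\infty)|_*+\int_{\mu_*}^\infty|p'(\mu)|_*\,d\mu\le C\Big(\sqrt{\frac{M\varrho}n}+\frac{M\varrho}n\Big)\le C\delta .
\end{equation}
Consider the two random matrices
\[
E(q)=\sum_{l>m}q_l(g_lg_l^\top-I),\qquad L(q)=\sqrt M\diag(q)Z_- .
\]
They are linear in $q$. By \eqref{eq:bern} and \eqref{eq:gordon}, both $(\E\|E(q)\|^M)^{1/M}$ and $(\E\|L(q)\|^M)^{1/M}$ are at most $C|q|_*$. For a matrix function $X(\mu)$ write $\var X=\|X(\infty)\|+\int_{\mu_*}^\infty\|X'(\mu)\|\,d\mu$. Minkowski's inequality, \eqref{eq:length} and Markov's inequality show that, with probability at least $1-2e^{-M}$,
\begin{equation}\label{eq:var}
\var E(p(\cdot))\le C\delta,\qquad\var L(p(\cdot))\le C\delta .
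\end{equation}
The rest of the proof is deterministic on the events \eqref{eq:iso} and \eqref{eq:var}.

\emph{Step 2: $\mu_k>\mu_*$.} Let $F=Z_-^\top(\mu_*-\Lambda_-)^{-1}Z_-$. Then $F=\Phi(\mu_*)(I+E(p(\mu_*)))\succeq\Phi(\mu_*)I/2$. For $x\in\R^m$ supported on the first $k$ coordinates, the vector
\[
v=\big(x,\,-(\mu_*-\Lambda_-)^{-1}Z_-F^{-1}Z_+^\top x\big)
\]
lies in $\ker Z^\top$, and
\[
v^\top(\Lambda-\mu_*)v=x^\top(\Lambda_+-\mu_*)x-x^\top Z_+F^{-1}Z_+^\top x\ge\Big(\nu_k-\mu_*-\frac{CM}{\Phi(\mu_*)}\Big)|x|^2 .
\]
Here $M/\Phi(\mu_*)=Mp_{m+1}(\mu_*)(\mu_*-\nu_{m+1})\le4\delta^2(\nu_k-\mu_*)$. So $\Lambda-\mu_*$ is positive definite on a $k$-dimensional subspace of $\ker Z^\top$, which proves the claim.

\emph{Step 3: the eigenvectors.} For $i\le k$ put $b_i=\Phi(\mu_i)(Z^\top Z)^{-1/2}w_i$. Let $V$ and $B$ have columns $v_i$ and $b_i$. The first two equations of \eqref{eq:eig} give
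\begin{equation}\label{eq:cols}
v_{i,-}=-M^{-1/2}L(p(\mu_i))\,b_i,\qquad Z_+^\top v_{i,+}=b_i+E(p(\mu_i))\,b_i .
\end{equation}
For any matrix function $X$ as above, the matrix with columns $X(\mu_i)b_i$ equals
\[
X(\infty)B-\int_{\mu_*}^\infty X'(\mu)\,B\,\diag\big(\mathbf 1\{\mu_i\le\mu\}\big)\,d\mu ,
\]
so its norm is at most $\|B\|\var X$. By \eqref{eq:var} and \eqref{eq:cols}, $\|Z_+^\top V_+-B\|\le C\delta\|B\|$. Since $\|Z_+\|\le C\sqrt M$, this forces $\|B\|\le C\sqrt M$. Therefore
\begin{equation}\label{eq:VB}
\|V_-\|\le C\delta,\qquad\|B-Z_+^\top V_+\|\le C\delta\sqrt M .
\end{equation}

\emph{Step 4: conclusion.} Interlacing gives $\nu_{l+M}\le\mu_l\le\nu_l$. Hence
\[
(1-M|p(\mu_i)|_\infty)\,\Phi(\mu_i)\le(N-m)\hat\Phi_i\le\Phi(\mu_i),
\]
and $\hat\Phi_i=(1+O(\delta))\Phi(\mu_i)/n$ uniformly in $i\le k$. The matrix with columns $\sqrt{N/M}\,\hat\Phi_iw_i$ thus has the form
\[
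(Z^\top Z/n)^{1/2}\,(B/\sqrt M)\,\diag(1+O(\delta)).
\]
Together with \eqref{eq:eig}, \eqref{eq:iso} and \eqref{eq:VB}, this gives
\[
\sqrt{\frac NM}\Big(t\br'+\sum_ia_i\hat\Phi_iw_i\Big)=\frac{Z^\top(t\zeta+V_+a)}{\sqrt M}+e,\qquad|e|\le C\delta(|t|\,|\zeta|+|a|).
\]
By \eqref{eq:iso} and \eqref{eq:VB}, the right side has norm $|t\zeta+Va|$ up to an error of the same order. Finally,
\[
|t\zeta+Va|^2=\Big|t\br+\sum_ia_iu_i\Big|^2+t^2|\br'|^2 ,
\]
and \eqref{eq:iso} gives $|\br'|\le C\delta|\zeta|$, whence $|\zeta|\le2|\br|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $M=\lceil N(m/N)^{5/6}\rceil$ further samples and put $n=N+M$. The $n\times(P+1)$ matrix of features and residuals has independent, identically distributed centered Gaussian rows. Its law is therefore unchanged under left multiplication by an independent Haar matrix. So the enlarged kernel matrix and residual vector can be realized as $Q\Lambda Q^\top$ and $Q\zeta$, with $Q$ Haar and independent of $(\Lambda,\zeta)$.

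On the event of Lemma~\ref{lem:gap} we have $\varrho\le C(N/m)^{2/3}$, and hence $\delta\le C(m/N)^{1/12}$. Apply Lemma~\ref{lem:comp} conditionally on $(\Lambda,\zeta)$. The vector $\hat\Phi_iK'u_i$ consists of the values of $\psi_i/\gamma_i$ at the new points.

Now condition instead on the training set. The values of $(r,\psi_1,\dots,\psi_k)$ at the new points are $M$ independent copies of a centered Gaussian vector in $\R^{k+1}$. By \eqref{eq:gordon}, with probability at least $1-2e^{-m}$, the root mean square of every linear combination is within a factor $1\pm C\sqrt{m/M}$ of its $L^2$ norm.

On the intersection of the three events, \eqref{eq:main} holds. This statement involves only the training set, so the probability bound follows. Taking $t=0$ shows that a diagonal rescaling of $G$ has its spectrum in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. Thus $\|\Omega-I\|\le(1+\varepsilon)^2/(1-\varepsilon)^2-1\le5\varepsilon$.
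\end{proof}

For a positive fraction of the directions, orthogonality survives up to constant factors.

\begin{thm}\label{thm:cond}
For every $\xi\in(0,1)$ there are $c_\xi,C_\xi>0$ such that, if $k\le(1-\xi)N$, then $\cond(\Omega)\le C_\xi$ with probability at least $1-C_\xi e^{-c_\xi N}$.
\end{thm}

\begin{proof}
Let $\Gamma=\mathbf J\Sigma\mathbf J^\top=\sum_js_j^2g_jg_j^\top$, so that $G_{ij}=u_i^\top\Gamma u_j/(\mu_i\mu_j)$. It suffices to show that, on the span of $u_1,\dots,u_k$, the form $\Gamma$ is comparable to a positive function of $K$. Each estimate below holds with the stated probability.

For $D=(1-\xi/2)N$ define
\[
\rho=\inf\Big\{t>0:\sum_j\min(1,s_j^2/t^2)\le D\Big\},\qquad
W=\sum_{s_j>\rho}s_jg_jg_j^\top,\qquad\tau=\sum_{s_j\le\rho}s_j .
\]
At most $D$ of the $s_j$ exceed $\rho$. If $\rho>0$, the defining sum equals $D$ at $t=\rho$. Define $\rho'\le\rho$, $W'$ and $\tau'$ in the same way with $D'=C_0N$, where $C_0$ is a large absolute constant. Then $0\le\tau-\tau'\le C_0N\rho$. By \eqref{eq:bern},
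\begin{equation}\label{eq:split}
\|K-\tau I-W\|\le CN\rho,\qquad\Big\|\sum_{s_j\le\rho}s_j^2g_jg_j^\top\Big\|\le CN\rho^2,
\end{equation}
and the same bounds hold with primes. For $C_0$ large, \eqref{eq:bern} also gives
\[
\Gamma\succeq\sum_j\min(s_j,\rho')^2g_jg_j^\top\succeq N\rho'^2I .
\]

By \eqref{eq:gordon}, the Gram matrix of the $g_j$ with $s_j>\rho$ is at least $c_\xi NI$, and that of the $g_j$ with $s_j>\rho'$ is at most $CNI$. Hence $cW'^2/N\preceq\Gamma\preceq C_\xi W^2/N+CN\rho^2I$. With $\Delta=(K-\tau'I)^2/N+N\rho'^2I$, these estimates give
\begin{equation}\label{eq:sandwich}
c\Delta\preceq\Gamma\preceq C_\xi(\Delta+N\rho^2I).
\end{equation}

It remains to absorb the last term when $\rho>0$. Put $q_j=\min(1,s_j^2/\rho^2)$, so that $\sum_jq_j=D$. By \eqref{eq:gordon}, the leading $k\times k$ block of $\sum_jq_jg_jg_j^\top$ is at least $c_\xi NI$. The $k$th eigenvalue of the whole matrix is therefore at least $c_\xi N$. By the primed form of \eqref{eq:split},
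\[
\rho W'\succeq\rho^2\sum_jq_jg_jg_j^\top-CN\rho'^2I,\qquad\text{and so}\qquad\mu_k-\tau'\ge c_\xi N\rho-CN\rho' .
\]
Thus $N\rho^2\le C_\xi\,u_i^\top\Delta u_i$ for $i\le k$. These diagonal entries are positive, since $\rho'=0$ implies $\tau'=0$. Now \eqref{eq:sandwich} completes the proof.
\end{proof}

\subsection{Generalization Error}
Define the following sum over directions, which uses only the training set:
\[
\hat\Risk(a)=\frac1N\sum_{i\le k}\big(u_i^\top\br-\gamma_ia_i\big)^2+\frac1N\sum_{i>k}(u_i^\top\br)^2 .
\]
It is the training error of $f_a$ after direction $i$ has been multiplied by $\gamma_i$.

\begin{coro}\label{cor:risk}
On the event of Theorem~\ref{thm:main}, for all $a\in\R^k$,
\begin{equation}\label{eq:risk}
\big|\Risk(f_a)^{1/2}-\hat\Risk(a)^{1/2}\big|\le\varepsilon\big(\hat\Risk(a)^{1/2}+2\hat\Risk(0)^{1/2}\big).
\end{equation}
If $\hat a$ minimizes $\hat\Risk$ over a set $\mathcal A\ni0$, which may depend on the data, then
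\[
\Risk(f_{\hat a})^{1/2}\le\inf_{a\in\mathcal A}\Risk(f_a)^{1/2}+7\varepsilon\,\Risk_0^{1/2}.
\]
\end{coro}

\begin{proof}
Apply \eqref{eq:main} with $t=-1$ to the vector $(\gamma_ia_i)_{i\le k}$. Its norm is at most $\sqrt N(\hat\Risk(a)^{1/2}+\hat\Risk(0)^{1/2})$, which gives \eqref{eq:risk}. Since $\hat\Risk(\hat a)\le\hat\Risk(0)$, for every $a\in\mathcal A$ we obtain
\[
\Risk(f_{\hat a})^{1/2}-3\varepsilon\hat\Risk(0)^{1/2}\le\hat\Risk(\hat a)^{1/2}\le\Risk(f_a)^{1/2}+3\varepsilon\hat\Risk(0)^{1/2}.
\]
Finally, \eqref{eq:main} with $a=0$ gives $\hat\Risk(0)^{1/2}\le\Risk_0^{1/2}/(1-\varepsilon)$.
\end{proof}

The criterion \eqref{eq:criterion} uses population quantities. When these are available, a multiplicative guarantee on the excess risk is also possible. Let $\mathcal E(f)=\E(f(x)-\E[y\mid x])^2$, and let $\sum_{i\le k}b_i\psi_i$ be the $L^2$ projection of $r$ onto the span of $\psi_1,\dots,\psi_k$.

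\begin{coro}\label{cor:mask}
The following hold for arbitrary square-integrable labels, with minima taken over all $\mathcal S\subseteq\{1,\dots,k\}$.
\begin{enumerate}
\item[(i)] The set $\hat{\mathcal S}=\{i\le k:|u_i^\top\br-b_i|<|b_i|\}$ satisfies $\mathcal E(f_{\hat{\mathcal S}})\le\cond(\Omega)\min_{\mathcal S}\mathcal E(f_{\mathcal S})$. The factor is at most $1+20\varepsilon$ in Theorem~\ref{thm:main} and at most $C_\xi$ in Theorem~\ref{thm:cond}.
\item[(ii)] If $\|\Omega-I\|\le1/2$, the set kept by \eqref{eq:criterion} has error at most $\min_{\mathcal S}\Risk(f_{\mathcal S})+14\|\Omega-I\|\,\Risk_0$.
\end{enumerate}
\end{coro}

\begin{proof}
(i) We have $\mathcal E(f_a)=\mathcal E(f_b)+(a-b)^\top G(a-b)$. Since $\lambda_{\min}(\Omega)\le1\le\lambda_{\max}(\Omega)$, this lies between these two multiples of $\mathcal E(f_b)+\sum_iG_{ii}(a_i-b_i)^2$. The set $\hat{\mathcal S}$ minimizes the latter expression.

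(ii) Rescale the $\psi_i$ to unit $L^2$ norm and put $\ell_i=\E[r\psi_i]$. Then $\Risk(f_a)=\Risk_0-2a^\top\ell+a^\top\Omega a$. The criterion minimizes this expression with $\Omega$ replaced by $I$, which changes it by at most $\|\Omega-I\|\,|a|^2$. The coefficients kept by the criterion satisfy $|a|^2\le4|\ell|^2\le6\Risk_0$. Those of the best set satisfy $\Risk(f_a)\le\Risk_0$, hence $a^\top\Omega a\le4\Risk_0$ and $|a|^2\le8\Risk_0$. Adding the two errors proves the claim.
\end{proof}

\section{Examples}
The following examples show that both ranges of $k$ are optimal.

\begin{thm}\label{thm:sharp}
For each statement below there is a sequence of Gaussian models, indexed by $N$, for which it holds.
\begin{enumerate}
\item[(i)] If $k=\lfloor\alpha N\rfloor$ with $\alpha\in(0,1)$, then $\|\Omega-I\|\ge\alpha^{1/3}/2$ with probability tending to one.
\item[(ii)] If $k\le N$ and $k/N\to1$, then $\cond(\Omega)\to\infty$ in probability.
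\item[(iii)] If $k=\lfloor\alpha N\rfloor$ with $\alpha\in(0,1]$, then $\Risk_0=1$ and keeping all $k$ directions gives zero error, while the criterion \eqref{eq:criterion} has expected error at least $c_\alpha>0$ for large $N$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{A critical spike.} For (i), take $\Sigma=\diag(1,s,\dots,s)$ with $(P-1)s^2=N$. For large $P$, this spike sits at the transition of \cite{bbp}. As $P\to\infty$ with $N$ fixed, the central limit theorem gives the joint convergence in law
\[
\frac{K-(P-1)sI}N\to ww^\top+X,\qquad\frac\Gamma N\to ww^\top+I .
\]
Here $w\sim\mathcal N(0,I/N)$, and $X$ is an independent matrix from the Gaussian orthogonal ensemble with off-diagonal variance $1/N$. The first limit has simple eigenvalues. So $\Omega$ converges in law, up to signs, to the correlation matrix of $I+vv^\top$, where $v$ lists the coefficients of $w$ on the leading $k$ eigenvectors of $ww^\top+X$.

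Now let $N\to\infty$. By the semicircle law, $w^\top(z-X)^{-1}w\to1/\kappa$, where $z=\kappa+1/\kappa$. The rank-one resolvent formula gives $w^\top(z-X-ww^\top)^{-1}w\to1/(\kappa-1)$. In the coordinate $x=2\cos\phi$, this is the transform of the atomless probability measure $\pi^{-1}(1+\cos\phi)\,d\phi$ on $[0,\pi]$.

The $k$th eigenvalue tends to $2\cos\vartheta$, where $\Theta(\vartheta)=\pi\alpha$. Hence $|v|_\infty\to0$ and $|v|^2\to(\vartheta+\sin\vartheta)/\pi$ in probability. If $P$ grows fast enough with $N$, then $\|\Omega-I\|$ has the same limit as $|v|^2$. This limit exceeds $\alpha^{1/3}/2$ because $\Theta(\vartheta)\le2\vartheta^3/3$.

\emph{A rapidly decaying spectrum.} For (ii) and (iii), take $P=k$ and $J(x)=x^\top\Sigma^{1/2}$, with $x\sim\mathcal N(0,I_k)$ and $\Sigma=\diag(t,t^2,\dots,t^k)$. Let $UR$ be the QR factorization of the $N\times k$ input matrix. The entries of $R$ are independent, with $R_{ii}^2\sim\chi^2_{N-i+1}$ and standard Gaussians above the diagonal.

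As $t\to0$, the $u_i$ tend to the columns of $U$, up to signs. Since $\psi_i$ is the unique linear function with training values $u_i$, we have $\psi_i(x)\to x^\top R^{-1}e_i$ and $G\to R^{-\top}R^{-1}$. Let $R_0$ be the leading block of $R$ of order $k-1$, and let $g$ be the column above $R_{kk}$. Then
\[
\cond(\Omega)\ge(\Omega^{-1})_{kk}=G_{kk}(G^{-1})_{kk}\longrightarrow1+|R_0^{-1}g|^2 .
\]
By Hotelling's formula, the last term is distributed as a ratio $\chi^2_{k-1}/\chi^2_{N-k+2}$ of independent variables. Choosing $t$ small enough for each $N$ proves (ii).

For (iii), take $r=x^\top\mathbf 1/\sqrt k$, which lies in the span of the $\psi_i$. In the limit $t\to0$,
\[
u_i^\top\br=(R\mathbf 1)_i/\sqrt k,\qquad\E[r\psi_i]=(R^{-\top}\mathbf 1)_i/\sqrt k .
\]
The second quantity depends only on the leading $i\times i$ block of $R$. Given that block, the first is Gaussian with mean $R_{ii}/\sqrt k$ and variance $1-i/k$. Also $R_{ii}\le2\sqrt N$ with probability at least $3/4$.

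Thus, for each $i\le k/2$, with probability at least $c_\alpha$ we have $|u_i^\top\br|\ge1$ and $(u_i^\top\br)\E[r\psi_i]\le0$. In that case the criterion cuts direction $i$. The resulting error is at least $\|R\|^{-2}\sum_{i\text{ cut}}(u_i^\top\br)^2$, and $\|R\|\le3\sqrt N$ except with exponentially small probability. Its expectation is therefore at least $c_\alpha$. Fatou's lemma extends this bound to small $t>0$.
\end{proof}

\begin{remark}
Some distributional assumption is necessary even for $k=2$. Let $J(x)=(1,\upsilon e_j)$, where $\upsilon$ is uniform on $[1,2]$ and $j$ is uniform on an index set. Let the size of this set tend to infinity with $N$ fixed. Every $\psi_i$ then tends in $L^2$ to a nonzero constant function, so all correlations tend to $\pm1$.
\end{remark}

\section{Insights on Existing Methods}
\textbf{Whitening by PCA.} Let $V_k$ hold the leading $k$ sample principal axes. Theorem~\ref{thm:main} with $t=0$ says that
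\[
(1-\varepsilon)^2\diag(\gamma_i^2\mu_i/N)\preceq V_k^\top\Sigma V_k\preceq(1+\varepsilon)^2\diag(\gamma_i^2\mu_i/N).
\]
The leading $o(N)$ scores can thus be whitened for new data using only the sample eigenvalues. The discrepancy matrix of \cite{ylc} has leading block $V_k^\top\Sigma V_k-\diag(\mu_i/N)$. This block is nearly diagonal, although it need not be small relative to the sample variances.

\medskip\noindent
\textbf{Cutting and amplifying directions.} Suppose that training is restricted to the leading $k=o(N)$ directions and that the coefficients $u_i^\top\br$ are multiplied by factors in $[0,1]$. Since $\gamma_i\le1$, the sum $\hat\Risk$ is minimized when all factors equal one. By Corollary~\ref{cor:risk}, no cutting or shrinking within this block lowers the error by more than $O(\varepsilon)\Risk_0$.

Amplification can do much better. The choice $a_i=u_i^\top\br/\gamma_i$ is nearly optimal over the whole span. For example, let $\Sigma=\diag(1,s,\dots,s)$ with $Ps^2\ll N\ll Ps$, and let $r$ be the first feature. By \eqref{eq:bern}, $u_1$ aligns with $\br$ and $\gamma_1\to0$. Every $f_{\mathcal S}$ then has error $1-o(1)$, while the amplified function has error $o(1)$. A similar effect underlies negative ridge regularization \cite{tsigler}.

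\medskip\noindent
\textbf{Distribution shift.} Suppose that the density of the test inputs with respect to the training input distribution lies in $[B^{-1},B]$. The test Gram matrix then lies between $G/B$ and $BG$. The rule of Corollary~\ref{cor:mask}(i), with the projection taken under the test distribution, is therefore optimal up to the factor $B^2\cond(\Omega)$.

\section{Conclusion}
For Gaussian features with any covariance, the leading $o(N)$ training directions are asymptotically orthogonal on new data, and the leading $(1-\xi)N$ are orthogonal up to constant factors. Both ranges are optimal. In the first range, generalization error splits over directions and can be evaluated without a validation set.

We have not found the optimal rate. For $k=\lfloor\alpha N\rfloor$ with small $\alpha$ and $N\to\infty$, the worst-case value of $\|\Omega-I\|$ lies between constant multiples of $\alpha^{1/3}$ and $\alpha^{1/12}$. The cutoff $N^{0.95}$ comes from a crude estimate in Lemma~\ref{lem:count}, and it makes the bound weak for small $k$. The proof also relies on rotation invariance in the sample index, so non-Gaussian tangent features will need a further idea.

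\section*{Supplementary Material}
\subsection*{Counting Eigenvalues at a Finite Sample Size}
Lemma~\ref{lem:gap} uses a version of the Marchenko--Pastur theorem whose error depends on neither the dimension nor the trace.

\begin{lem}\label{lem:count}
Suppose that $0<s_j\le1$ and $\sum_js_j^2\le n$. Let $\bar\omega$ be the expected empirical spectral distribution of the matrix $A$ in \eqref{eq:A}, and let $T(x)=\omega((x,\infty))$ for the law \eqref{eq:mp}. For $0<\eta\le d\le1$ and all $x\in\R$,
\[
T(x+2d)-e\le\bar\omega((x,\infty))\le T(x-2d)+e,\qquad e=C\Big(\frac\eta d+\frac1{\sqrt n\,\eta^5}\Big).
\]
\end{lem}

\begin{proof}
We may assume that $n^{-1/2}\eta^{-4}\le c$, since otherwise $e\ge1$.

\emph{Supports.} By \eqref{eq:bern} there is an absolute constant $C_1\ge3$ such that $\bar\omega$ gives mass at most $2\exp(-n)$ to the complement of $[-C_1,C_1]$. The law $\omega$ is supported in $[-3,3]$. Indeed, at a point $x$ of positive density, \eqref{eq:boundary} forces $|\kappa|\le2$, and Cauchy--Schwarz then gives $|x|=|H(\kappa)|\le3$. An atom occurs only if there are fewer than $n$ values $s_j$, in which case $|x_0|\le1$.

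\emph{An approximate equation.} Fix $z$ with $\im z=\eta$ and $|\operatorname{Re}z|\le C_1+1$. Put $y_j=g_j/\sqrt n$ and
\begin{gather*}
R=(z-A)^{-1},\qquad F=\tfrac1n\tr R,\qquad\bar F=\E F,\\
a_j=y_j^\top Ry_j,\qquad q_j=y_j^\top(z-A+s_jy_jy_j^\top)^{-1}y_j .
\end{gather*}
A rank-one change of $A$ changes $\tr R$ by at most $C/\eta$. The Efron--Stein inequality over the $n$ samples therefore gives $\E|F-\bar F|^2\le C/(n\eta^2)$. The matrix in $q_j$ is independent of $y_j$, so also $\E|q_j-\bar F|^2\le C/(n\eta^2)$. Clearly $\E|a_j|^2\le C/\eta^2$.

The resolvent identity gives $a_j=q_j(1+s_ja_j)$, or equivalently
\[
(1-s_j\bar F)a_j=\bar F+(q_j-\bar F)(1+s_ja_j).
\]
We claim that $|1-s_j\bar F|\ge\eta/2$. This is immediate when $|\bar F|\le1/2$. Otherwise it follows from $\im(1/\bar F)\ge\eta$, which holds for the transform of any probability measure. Hence
\[
\E a_j=\frac1{1/\bar F-s_j}+O(n^{-1/2}\eta^{-3}).
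\]
Next, $zF-1=n^{-1}\sum_js_j(a_j-F)$. Gaussian integration by parts in $y_j$ yields
\[
z\bar F-1=\frac1n\sum_js_j^2\,\E\Big[Fa_j+\frac1ny_j^\top R^2y_j\Big]=\frac{\bar F}n\sum_js_j^2\,\E a_j+O(n^{-1/2}\eta^{-2}).
\]
Since $|z|\le C$, we have $|\bar F|\ge|\im\bar F|\ge c\eta$. Dividing by $\bar F$ shows that $z'=H(1/\bar F)$ satisfies $|z'-z|\le Cn^{-1/2}\eta^{-3}\le\eta/2$. Uniqueness in \eqref{eq:mp} gives $\kappa(z')=1/\bar F$. Therefore
\[
\Big|\bar F-\frac1{\kappa(z)}\Big|=\Big|\frac1{\kappa(z')}-\frac1{\kappa(z)}\Big|\le\frac{2|z-z'|}{\eta^2}\le\frac C{\sqrt n\,\eta^5}.
\]

\emph{Removing the smoothing.} Convolve $\omega$ and $\bar\omega$ with the Cauchy law of scale $\eta$. By the last display, the resulting densities differ by at most $Cn^{-1/2}\eta^{-5}$ on $[-C_1-1,C_1+1]$. Each has mass at most $C\eta+2\exp(-n)$ outside this interval. Their total variation distance is thus at most $C(\eta+n^{-1/2}\eta^{-5})$. The Cauchy variable exceeds $d$ in absolute value with probability at most $\eta/d$. Removing the two convolutions gives the stated inequalities.
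\end{proof}

\end{document}
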